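# How Much Evidence Do Causal Inequality Constraints Carry?

Claude

*Autonomous unpublished manuscript*

## Abstract

Causal graphs with unobserved confounders impose inequality constraints on discrete data, and Bayesian scores have been designed to exploit them. Inequalities do not lower the dimension of a model, so their contribution is hidden in the remainder of the usual expansion of the marginal likelihood. In this paper, we compute that contribution to leading order, for every causal graph, when the observed variables have $k$ states and $k$ is large. First, we attach to each c-component a *collider number* $c$, the least number of colliders on a system of routes that carries the component and its parents to a single vertex. Second, we prove that a component involving $q$ variables has Bayesian penalty $\frac12k^q\log(n/k^{q+c})$, whereas its equality constraints alone give $\frac12k^q\log(n/k^{q})$. Each collider is therefore worth a factor $k$ in sample size. Third, we prove that a graph on $p$ variables without equality constraints generates a fraction $k^{-(c/2+o(1))k^p}$ of all distributions, which determines its limiting Bayes factor. On large domains the instrumental inequalities carry vanishing evidence, while the Verma graph gains more from its inequalities than from its equalities at polynomial sample sizes.

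## 1 Introduction

A causal graph with unobserved confounders restricts the observed distribution in two ways. It imposes equalities, namely conditional independences and Verma constraints [8, 20]. It also imposes inequalities, such as those of Bell and the instrumental inequality [15]. Bellot, Zhang and Bareinboim [2] proposed a Bayesian score that uses both. Their analysis rests on Watanabe's expansion

$$-\log P(\bar{\boldsymbol v}\mid\mathcal G)=-\log P(\bar{\boldsymbol v})+\lambda_{\mathcal G}\log n+O_p(\log\log n),\tag{1}$$

where $P$ is the true distribution, and on the assumption that a smaller model has a smaller coefficient $\lambda_{\mathcal G}$.

A violated inequality refutes a graph at an exponential rate. A satisfied inequality is harder to assess. If a model has nonempty interior, then by Rissanen's lower bound [16] no prior gives it a smaller coefficient of $\log n$ than the unconstrained multinomial, except on a null set of distributions. Any reward for making the sharper prediction thus sits in the remainder of Eq. (1). This remainder need not be small, since it depends on the size of the domains. We ask: *how much evidence do a graph's inequality constraints provide when they hold, and can the amount be read from the graph?*

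The constant term of the minimax penalty is known for regular models [5], and its dependence on the domain size is known for the multinomial [13, 18]. For inequality constraints, the closest work concerns volumes. Relative volumes have been estimated numerically for small Bell scenarios and causal networks [4, 7, 14]. Analytic results cover correlators of binary outcomes with one confounder [1, Ch. 11; 7]. For instance, the local $k\times k$ correlation matrices have a volume radius of order $k^{-1/2}$ times that of the no-signalling ones [1]. We know of no result for general graphs, whose models are not convex and whose inequalities are mostly unknown.

This paper answers the question for all graphs, without deriving any inequality. The answer is the value of a minimum-cost flow problem in which colliders are the costs.

### 1.1 Preliminaries

We follow the setting of [2]. A causal graph $\mathcal G$ has $p$ endogenous variables $\boldsymbol V$, each with domain $[k]$, and independent exogenous variables with arbitrary domains. In a structural causal model (SCM), each $S\in\boldsymbol V$ is a function $f_S$ of its endogenous parents $pa(S)$ and of a nonempty set $\boldsymbol U_S$ of exogenous parents. We write $S\leftrightarrow S'$ if $S$ and $S'$ share an exogenous parent, and call the connected components of this relation *c-components*. We put $Pa(\boldsymbol C)=\boldsymbol C\cup pa(\boldsymbol C)$, and

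$$q_{\boldsymbol C}=|Pa(\boldsymbol C)|,\qquad q=\max_{\boldsymbol C}q_{\boldsymbol C}.$$

Let $\mathcal M(\mathcal G)$ be the set of observational distributions of SCMs compatible with $\mathcal G$. Let $\overline{\mathcal M}(\mathcal G)$ be the set of distributions satisfying every polynomial equation that holds on $\mathcal M(\mathcal G)$. This is the model with its inequalities discarded. It is algebraically equivalent to the nested Markov model [8].

An i.i.d. sample of size $n$ is denoted by $\bar{\boldsymbol v}$. For a function or vector $g$, $\|g\|$ is its root mean square, and $\log_+=\max(\log,0)$. Throughout, $\mathcal G$ is fixed and $k\to\infty$. Implicit constants may depend on $\mathcal G$.

## 2 The Bayesian Penalty of a Causal Graph

To obtain a quantity that depends only on the model, we give each model its best prior.

**Definition 1** (Penalty). *The penalty of a model $\mathcal M$ is its minimax redundancy,*

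$$R_n(\mathcal M)=\min_\pi\max_{P\in\mathcal M}\ \mathbb E_P\log\frac{P(\bar{\boldsymbol v})}{\int P'(\bar{\boldsymbol v})\,d\pi(P')},$$

*where $\pi$ ranges over priors on $\mathcal M$.*

The logarithm in this definition is the sum of the last two terms of Eq. (1).

### 2.1 Routings and the collider number

**Definition 2** (Collider number). *Let $\boldsymbol C$ be a c-component. A route is a walk $S_0,\dots,S_j$ with $j\ge0$ and $S_1,\dots,S_j\in\boldsymbol C$, in which each step is $S_{i-1}\to S_i$ or $S_{i-1}\leftrightarrow S_i$. Each bidirected step with $i\geq2$ creates a collider at $S_{i-1}$.*

*A routing consists of one route from each vertex of $Pa(\boldsymbol C)$ to a common root in $\boldsymbol C$, such that no vertex is the tail of more than one directed step. The collider number $c_{\boldsymbol C}$ is the least total number of colliders in a routing.*

Routings always exist, since $\boldsymbol C$ is connected by bidirected edges. Routes without colliders are half-treks in the sense of [9].

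For example, the instrumental variable (IV) graph $Z\to X\to Y$, $X\leftrightarrow Y$ has $c_{\{X,Y\}}=0$, by the routes $Z\to X$ and $Y\leftrightarrow X$. The Verma graph $W\to X\to Y\to Z$, $X\leftrightarrow Z$ has $c_{\{X,Z\}}=1$. Depending on the root, a routing must use $W\to X\leftrightarrow Z$ or $Y\to Z\leftrightarrow X$.

### 2.2 Asymptotics of the penalty

The next two propositions show that a c-component can move the observed distribution by about $k^{-c_{\boldsymbol C}/2}$ in a typical direction. Proofs are collected in Appendix B.

**Proposition 1** (Covering). *Let $P_{\boldsymbol C}$ be the margin of $P$ on $Pa(\boldsymbol C)$. The vectors $\sqrt{P_{\boldsymbol C}}$, for $P\in\mathcal M(\mathcal G)$, can be covered by $\exp O(k^{q_{\boldsymbol C}})$ Euclidean balls of radius $k^{-c_{\boldsymbol C}/2}(\log k)^{O(1)}$.*

For the converse, let $Q[\boldsymbol B]=P(\boldsymbol b\mid do(\boldsymbol v\setminus\boldsymbol b))$ denote the c-factor of $\boldsymbol B$.

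**Proposition 2** (A large cube). *For each c-component $\boldsymbol C$ there are*

$$D_{\boldsymbol C}=k^{q_{\boldsymbol C}}\bigl(1-O(1/\log k)\bigr),\qquad \kappa_{\boldsymbol C}\ge k^{-c_{\boldsymbol C}/2}(\log k)^{-O(1)},$$

*and a linear map $h\mapsto g_h$ from $\mathbb R^{D_{\boldsymbol C}}$ to functions on $[k]^{Pa(\boldsymbol C)}$, with the following properties.*

1. *$g_h$ sums to zero over each coordinate, $\|g_h\|=\kappa_{\boldsymbol C}\|h\|$, and $\|g_h\|_\infty\le\|h\|_\infty$.*
2. *If $\|h\|_\infty\le1$, there are mechanisms for $\boldsymbol C$ with $Q[\boldsymbol C]=k^{-|\boldsymbol C|}(1+g_h)$, and with $Q[\boldsymbol B]=k^{-|\boldsymbol B|}$ for every $\boldsymbol B\subsetneq\boldsymbol C$.*

Intuitively, the root can shape the joint distribution only through the information that reaches it. A directed edge passes one symbol at no cost. A collider cannot pass a symbol, but it can correlate the symbol with a random frequency that the next vertex knows. This costs a factor $k^{-1/2}$ in amplitude. Prop. 1 says that no SCM does substantially better.

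**Theorem 1.** *For every causal graph $\mathcal G$ and every fixed $\alpha$, uniformly over $1\le n\le k^\alpha$,*

$$R_n(\mathcal M(\mathcal G))=\sum_{\boldsymbol C}\frac{k^{q_{\boldsymbol C}}}{2}\log_+\frac{n}{k^{q_{\boldsymbol C}+c_{\boldsymbol C}}}+O(k^q\log\log k).\tag{2}$$

*The same formula holds for $\overline{\mathcal M}(\mathcal G)$ with every $c_{\boldsymbol C}$ replaced by $0$.*

Once $n\ge\max_{\boldsymbol C}k^{q_{\boldsymbol C}+c_{\boldsymbol C}}$, the inequality constraints therefore reduce the penalty by $\frac12\sum_{\boldsymbol C}c_{\boldsymbol C}k^{q_{\boldsymbol C}}\log k$, up to the stated error. If a component with $q_{\boldsymbol C}=q$ has a positive collider number, this reduction is of the same order as the whole BIC penalty.

### 2.3 Bayes factors against the unconstrained model

At most one c-component has $Pa(\boldsymbol C)=\boldsymbol V$, since it must contain the last vertex of a topological order. If there is one, we call $\mathcal G$ *spanning* and write $c(\mathcal G)=c_{\boldsymbol C}$.

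**Corollary 1.** *Let $\mathcal G$ be spanning, and let $\mathrm{BF}_\pi$ be the Bayes factor of a prior $\pi$ on $\mathcal M(\mathcal G)$ against the unconstrained model with Jeffreys' prior. For $k^p\le n\le k^\alpha$,*

$$\max_\pi\min_{P\in\mathcal M(\mathcal G)}\mathbb E_P\log\mathrm{BF}_\pi=\frac{k^p}{2}\log\min\Bigl\{\frac n{k^p},\,k^{c(\mathcal G)}\Bigr\}+O(k^p\log\log k).$$

*For $\overline{\mathcal M}(\mathcal G)$, the corresponding quantity is $O(k^p\log\log k)$.*

Between $n=k^p$ and $n=k^{p+c(\mathcal G)}$ the evidence grows linearly in $\log n$, as it would if the graph had a smaller learning coefficient. Then it levels off. The next theorem finds the same level when $n\to\infty$ first.

**Theorem 2.** *Suppose that $\mathcal G$ imposes no equality constraints, that is, $\mathcal M(\mathcal G)$ has nonempty interior in the simplex. Then $\mathcal G$ is spanning, and the fraction $\operatorname{vol}(\mathcal G)$ of the simplex occupied by $\mathcal M(\mathcal G)$ satisfies*

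$$\log\frac1{\operatorname{vol}(\mathcal G)}=\frac{c(\mathcal G)}2\,k^p\log k+O(k^p\log\log k).$$

With uniform priors on $\mathcal M(\mathcal G)$ and on the simplex, the Bayes factor equals the unconstrained posterior probability of $\mathcal M(\mathcal G)$ divided by $\operatorname{vol}(\mathcal G)$. It never exceeds $1/\operatorname{vol}(\mathcal G)$, and it converges to that value when the true distribution is interior to $\mathcal M(\mathcal G)$.

## 3 Properties of the Collider Number and Computation

The correction in Eq. (2) is decomposable in the sense of [2], because $c_{\boldsymbol C}$ depends only on the edges into $\boldsymbol C$. It is also easy to compute, and it respects inclusion of models.

**Proposition 3.** *The number $c_{\boldsymbol C}$ can be computed from $|\boldsymbol C|$ minimum-cost flow problems of size linear in that of $\mathcal G$. If $\mathcal G_1,\mathcal G_2$ are spanning and $\mathcal M(\mathcal G_1)\subseteq\mathcal M(\mathcal G_2)$ for infinitely many $k$, then $c(\mathcal G_1)\ge c(\mathcal G_2)$.*

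In particular, observationally equivalent spanning graphs have equal collider numbers.

## 4 Examples

| Graph | Equality constraints | $c(\mathcal G)$ |
|---|---|---|
| IV | no | $0$ |
| Verma | yes | $1$ |
| Path $X_1\leftrightarrow\cdots\leftrightarrow X_p$, $p\ge3$ | yes | $\lfloor(p-2)^2/4\rfloor$ |
| The same path with all edges $X_i\to X_{i+1}$ added | no | $\lfloor(p-3)^2/4\rfloor$ |

To obtain the last two rows, consider a gap between consecutive vertices with $i$ vertices on the side away from the root. At least $i$ routes cross it towards the root. One can do so on its first step, and one more can use a directed edge if it points towards the root. Every other crossing creates a collider. These bounds can be attained at all gaps at once, and summing them and minimizing over the root gives the table. The last graph has no equality constraints by (F3) in Appendix A.

The Verma graph is the standard illustration of an equality constraint. Yet for $k^5\le n\le k^\alpha$, Cor. 1 gives it evidence $(\frac12+o(1))k^4\log k$, of which its equalities alone supply only $O(k^4\log\log k)$.

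The IV graph is the standard illustration of an inequality constraint. Its leading term in Thm. 2 vanishes, and in fact so does all of the evidence.

**Proposition 4.** *For the IV graph, $\operatorname{vol}(\mathcal G)=1-O(1/k)$. Hence, under uniform priors, no data set of any size gives it a Bayes factor above $1+O(1/k)$ against the unconstrained model.*

## 5 Conclusions

We asked how much evidence satisfied inequality constraints provide. To leading order, the answer is $\frac12k^q\log k$ for each collider in an optimal routing of a largest c-component with its parents. The results are asymptotic in a common domain size, and their error terms are too large to give numerical predictions for binary data. When the relevant collider numbers vanish, our theorems only bound the evidence from above. Its exact order in that case remains open.

## References

[1] G. Aubrun and S. Szarek. *Alice and Bob Meet Banach*. AMS, 2017.

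[2] A. Bellot, J. Zhang, and E. Bareinboim. Scores for learning discrete causal graphs with unobserved confounders. Technical Report R-83, 2023.

[3] L. Birgé and P. Massart. Minimum contrast estimators on sieves. *Bernoulli*, 4, 1998.

[4] G. Camillo, P. Lauand, D. Poderini, R. Rabelo, and R. Chaves. Estimating the volumes of correlations sets in causal networks. arXiv:2311.08574.

[5] B. Clarke and A. Barron. Jeffreys' prior is asymptotically least favorable under entropy risk. *J. Statist. Plann. Inference*, 41, 1994.

[6] S. Cui, M. Freedman, O. Sattath, R. Stong, and G. Minton. Quantum max-flow/min-cut. *J. Math. Phys.*, 57, 2016.

[7] C. Duarte, S. Brito, B. Amaral, and R. Chaves. Concentration phenomena in the geometry of Bell correlations. arXiv:1810.00443.

[8] R. Evans. Margins of discrete Bayesian networks. *Ann. Statist.*, 46, 2018.

[9] R. Foygel, J. Draisma, and M. Drton. Half-trek criterion for generic identifiability of linear structural equation models. *Ann. Statist.*, 40, 2012.

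[10] A.-L. Haji-Ali, F. Nobile, and R. Tempone. Multi-index Monte Carlo: when sparsity meets sampling. *Numer. Math.*, 132, 2016.

[11] D. Haussler. A general minimax result for relative entropy. *IEEE Trans. Inform. Theory*, 43, 1997.

[12] D. Haussler and M. Opper. Mutual information, metric entropy and cumulative relative entropy risk. *Ann. Statist.*, 25, 1997.

[13] R. Krichevsky and V. Trofimov. The performance of universal encoding. *IEEE Trans. Inform. Theory*, 27, 1981.

[14] P.-S. Lin, T. Vértesi, and Y.-C. Liang. Naturally restricted subsets of nonsignaling correlations: typicality and convergence. arXiv:2107.05646.

[15] J. Pearl. On the testability of causal models with latent and instrumental variables. *UAI*, 1995.

[16] J. Rissanen. Universal coding, information, prediction, and estimation. *IEEE Trans. Inform. Theory*, 30, 1984.

[17] D. Rosset, N. Gisin, and E. Wolfe. Universal bound on the cardinality of local hidden variables in networks. *Quantum Inf. Comput.*, 18, 2018.

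[18] G. Shamir. On the MDL principle for i.i.d. sources with large alphabets. *IEEE Trans. Inform. Theory*, 52, 2006.

[19] Y. Song, F. R. Guo, K. C. G. Chan, and T. Richardson. The categorical instrumental variable model: characterization, partial identification, and statistical inference. arXiv preprint.

[20] J. Tian and J. Pearl. On the testable implications of causal models with hidden variables. *UAI*, 2002.

[21] Y. Yang and A. Barron. Information-theoretic determination of minimax rates of convergence. *Ann. Statist.*, 27, 1999.

[22] J. Zhang, J. Tian, and E. Bareinboim. Partial counterfactual identification from observational and experimental data. *ICML*, 2022.

# Appendix

## A Background

### A.1 Known results

Write $H^2(P,P')=\sum_x(\sqrt{P(x)}-\sqrt{P'(x)})^2$. Call a set of vertices *connected* if the bidirected edges inside it connect it.

- **(F1)** [20] We have $Q[\boldsymbol B](x)=\mathbb E\prod_{S\in\boldsymbol B}\mathbb 1\{f_S(x_{pa(S)},\boldsymbol U_S)=x_S\}$ and $P=\prod_{\boldsymbol C}Q[\boldsymbol C]$. In a topological order, each $S\in\boldsymbol C$ is independent of its predecessors given a subset $\boldsymbol T_S\subseteq Pa(\boldsymbol C)$ of them, determined by the graph.
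- **(F2)** [17, 22] Exogenous domains of bounded finite size suffice. In particular, $\mathcal M(\mathcal G)$ is compact.
- **(F3)** [8] The dimension of $\mathcal M(\mathcal G)$ is $\sum_{\boldsymbol B}(k-1)^{|\boldsymbol B|}$. The sum is over the sets $\boldsymbol B$ with $\boldsymbol A\setminus pa(\boldsymbol A)\subseteq\boldsymbol B\subseteq Pa(\boldsymbol A)$ for some nonempty connected $\boldsymbol A$. So there are no equality constraints exactly when every nonempty $\boldsymbol B$ has this form.
- **(F4)** [11] For compact $\mathcal M$, the value in Def. 1 is unchanged if Bayes mixtures are replaced by arbitrary distributions of $\bar{\boldsymbol v}$.
- **(F5)** [12] For every prior $\pi$ on $\mathcal M$,
$$R_n(\mathcal M)\ge-\int\log\Bigl(\int e^{-nH^2(P,P')/2}d\pi(P')\Bigr)d\pi(P).$$
- **(F6)** [3] If $P'\ge\tau P$, then $\mathrm{KL}(P\,\|\,P')\le(2+\log\frac1\tau)H^2(P,P')$.

### A.2 Two constructions

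Exogenous domains are arbitrary, so we may give a vertex private randomness and give the endpoints of a bidirected edge shared randomness.

**Mixing.** Take two SCMs with independent exogenous variables. Let each vertex independently use its first mechanism with probability $t$, and its second otherwise. By (F1), the resulting SCM has

$$Q[\boldsymbol B]=\sum_{\boldsymbol A\subseteq\boldsymbol B}t^{|\boldsymbol A|}(1-t)^{|\boldsymbol B\setminus\boldsymbol A|}\,Q^{(1)}[\boldsymbol A]\,Q^{(2)}[\boldsymbol B\setminus\boldsymbol A].\tag{3}$$

**Signs.** Put independent uniform signs on the edges of a bidirected spanning tree of a connected set $\boldsymbol A$. Let $s_S$ be the product of the signs at $S$. Every nonempty proper subset of $\boldsymbol A$ contains exactly one endpoint of some tree edge. Hence, for $\boldsymbol B\subseteq\boldsymbol A$,

$$\mathbb E\prod_{S\in\boldsymbol B}s_S=\mathbb 1\{\boldsymbol B=\emptyset\text{ or }\boldsymbol B=\boldsymbol A\}.\tag{4}$$

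## B Proofs

In B.1–B.3 we fix a c-component $\boldsymbol C$ and write $q,c$ for $q_{\boldsymbol C},c_{\boldsymbol C}$. Its exogenous parents are $U_1,\dots,U_m$, and $\boldsymbol Z=Pa(\boldsymbol C)\setminus\boldsymbol C$.

### B.1 Flows and sparse mechanisms

For $V\in\boldsymbol C$, define a network with a source and with sink $V$. It has a node of unlimited capacity for each $S\in\boldsymbol C$, and a node for each $U_j$. It also has nodes $S^\circ$ for $S\in\boldsymbol C$ and $\bar W$ for $W\in Pa(\boldsymbol C)$, each of capacity one. The arcs have unlimited capacity and are:

- source $\to S^\circ$ and $S\to\bar S$, for $S\in\boldsymbol C$;
- source $\to\bar Z$, for $Z\in\boldsymbol Z$;
- $\bar W\to S$, for $S\in\boldsymbol C$ and $W\in pa(S)$;
- $S^\circ\to U_j$, $S\to U_j$ and $U_j\to S$, for $U_j\in\boldsymbol U_S$.

The *load* of a flow is the sum over $j$ of the amount passing through $U_j$.

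**Lemma 1.** *(a) If the nodes $U_j$ have unlimited capacity, the least load of a flow of value $q$, over all choices of $V$, is $|\boldsymbol C|+c$.*

*(b) If they have capacities $b_j\ge0$ with $\sum_jb_j\le|\boldsymbol C|+c-m\zeta$, then for every $V$ some set of nodes of total capacity at most $q-\zeta$ separates the source from $V$.*

*Proof.* (a) A routing gives a flow of value $q$. A route starting at $S\in\boldsymbol C$ leaves $S^\circ$ through one exogenous node, which also serves its first step if that step is bidirected. Each collider uses one further exogenous node. The load is thus $|\boldsymbol C|$ plus the number of colliders.

Conversely, some flow of least load is integral. After removing cycles, it splits into $q$ simple paths, one through each $S^\circ$ and each $\bar Z$. These paths give a routing, because the nodes $\bar W$ have capacity one. Each collider corresponds to a visit to an exogenous node, other than the $|\boldsymbol C|$ visits that immediately follow the nodes $S^\circ$.

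(b) Take a maximum flow, of value $q-\zeta'$. Ignoring the capacities $b_j$, send the missing $\zeta'$ units from the unsaturated nodes $S^\circ$ and $\bar Z$ to $V$. Since $\boldsymbol C$ is connected, this can be done along simple paths using no other node of capacity one of the form $S^\circ$ or $\bar W$. The load grows by at most $m\zeta'$. By (a), $|\boldsymbol C|+c\le\sum_jb_j+m\zeta'$, so $\zeta'\ge\zeta$. Now apply the max-flow min-cut theorem. □

The next lemma refines the standard bound on the rank of a tensor network by a cut [6], using the fact that mechanisms are deterministic.

**Lemma 2.** *Let each $U_j$ be uniform on $n_j$ states, where $\prod_jn_j\le k^{|\boldsymbol C|+c}/\Lambda^m$ and $\Lambda\ge1$. Then*

$$Q[\boldsymbol C](x)=\frac1{\prod_jn_j}\sum_u\prod_{S\in\boldsymbol C}\lambda_S(x_{pa(S)},u_S)\,\mathbb 1\{f_S(x_{pa(S)},u_S)=x_S\}\tag{5}$$

*for some real tables $\lambda_S$, each with at most $k^q/\Lambda$ nonzero entries, all of absolute value at most $k^{O(1)}$.*

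*Proof.* Eq. (5) holds when all tables equal $1$. We modify the tables one at a time while preserving it. Consider the turn of $V$. We claim that, whatever the other tables are, the linear map from $\lambda_V$ to the right side of (5) has rank at most $k^q/\Lambda$.

Take the cut of Lemma 1(b) with $b_j=\log_kn_j$ and $\zeta=\log_k\Lambda$. Let $L$ be the set of exogenous nodes in the cut. Let $\boldsymbol A\subseteq\boldsymbol C$ consist of the vertices that can reach $V$ in the network while avoiding the cut. Then $V\in\boldsymbol A$, and the following hold.

1. If $U_j\notin L$ has a child in $\boldsymbol A$, then every child $S$ of $U_j$ lies in $\boldsymbol A$, and $S^\circ$ is in the cut. This follows from the arcs $S\to U_j$ and $S^\circ\to U_j$.
2. If $W\in pa(\boldsymbol A)\setminus\boldsymbol A$, then $\bar W$ is in the cut. Otherwise $W$ or the source could reach $V$.

Multiply the factors in (5) that belong to $\boldsymbol A$, and sum over the exogenous parents of $\boldsymbol A$ outside $L$. By item 1, these parents occur in no other factor. The result is an array $\Gamma(x_{Pa(\boldsymbol A)},u_L)$, and our linear map factors through $\Gamma$.

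If $S\in\boldsymbol A$ and $S^\circ$ is not in the cut, item 1 gives $\boldsymbol U_S\subseteq L$. So $\Gamma$ vanishes unless $x_S=f_S(x_{pa(S)},u_S)$ for all such $S$. A solution of these equations is determined by $u_L$, the values $x_S$ with $S^\circ$ in the cut, and $x_{pa(\boldsymbol A)\setminus\boldsymbol A}$. By item 2, there are at most $k^{q-\zeta}=k^q/\Lambda$ solutions. The solution set does not depend on $\lambda_V$, which proves the claim.

Among the columns of the linear map, choose a basis of maximal volume. By Cramer's rule, every column is a combination of this basis with coefficients in $[-1,1]$. We can therefore replace $\lambda_V\equiv1$ by a table supported on the basis. Its entries are bounded by the number of columns, which is $k^{O(1)}$. □

### B.2 Proof of Proposition 1

We approximate $P_{\boldsymbol C}$ by a signed sum of the models in Lemma 2, using the mixed differences of multi-index Monte Carlo [10].

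**A second moment.** By (F1), $P_{\boldsymbol C}=w\,Q[\boldsymbol C]$, where $w(x)=P(x_{\boldsymbol Z}\mid do(x_{\boldsymbol C}))$. Note that $\sum_xw(x)=k^{|\boldsymbol C|}$. Also, $w$ does not depend on the topologically last vertex of $\boldsymbol C$, which comes after all of $\boldsymbol Z$. So $w$ is specified by $k^{q-1}$ numbers in $[0,1]$.

Take finite exogenous domains with positive probabilities, and put

$$F_u(x)=w(x)\prod_{S\in\boldsymbol C}\mathbb 1\{f_S(x_{pa(S)},u_S)=x_S\}.$$

Then $\mathbb EF_{\boldsymbol U}=P_{\boldsymbol C}$, and each $F_u$ vanishes outside the support of $P_{\boldsymbol C}$. On functions with this property, use the Hilbert norm $\|g\|_*^2=\sum_xg(x)^2/P_{\boldsymbol C}(x)$. We have

$$\mathbb E\|F_{\boldsymbol U}\|_*^2\le\sum_xw(x)=k^{|\boldsymbol C|}.$$

**Mixed differences.** Independently for each $j$, draw an infinite i.i.d. sequence of values of $U_j$. Let $\theta_j^\ell$ be the empirical measure of the first $2^\ell$ draws. Put $\delta_j^0=\theta_j^0$ and $\delta_j^\ell=\theta_j^\ell-\theta_j^{\ell-1}$.

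For $\ell\ge1$, the measure $\delta_j^\ell$ gives weight $2^{-\ell}$ to half of these draws and $-2^{-\ell}$ to the other half. Hence, for all $\ell\ge0$ and every function $\phi$ with values in a Hilbert space,

$$\mathbb E\Bigl\|\int\phi\,d\delta_j^\ell\Bigr\|_*^2\le2^{-\ell}\,\mathbb E\|\phi(U_j)\|_*^2.$$

For $\boldsymbol\ell\in\mathbb Z_{\ge0}^m$, let $|\boldsymbol\ell|=\sum_j\ell_j$ and $\Delta_{\boldsymbol\ell}=\int F_u\,d\bigotimes_j\delta_j^{\ell_j}$. Applying the inequality in each coordinate gives

$$\mathbb E\|\Delta_{\boldsymbol\ell}\|_*^2\le2^{-|\boldsymbol\ell|}k^{|\boldsymbol C|}.$$

So $\sum_{\boldsymbol\ell}\Delta_{\boldsymbol\ell}$ converges absolutely almost surely. Its sums over cubes telescope, and the law of large numbers identifies the limit as $P_{\boldsymbol C}$.

Set $\Lambda=(\log k)^{m+1}$, $t=\lfloor\log_2(k^{|\boldsymbol C|+c}/\Lambda^m)\rfloor$ and $T=\sum_{|\boldsymbol\ell|\le t}\Delta_{\boldsymbol\ell}$. For some outcome of the draws,

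$$\|P_{\boldsymbol C}-T\|_*\le k^{|\boldsymbol C|/2}\sum_{i>t}(i+1)^{m-1}2^{-i/2}\le k^{-c/2}(\log k)^{O(1)}.\tag{6}$$

**Counting.** Expanding the differences gives $T=w\sum_{|\boldsymbol\ell|\le t}a_{\boldsymbol\ell}Q_{\boldsymbol\ell}$. Here the $a_{\boldsymbol\ell}$ are fixed integers with $|a_{\boldsymbol\ell}|\le2^m$, and $Q_{\boldsymbol\ell}$ is the c-factor of an SCM in which $U_j$ is uniform on $2^{\ell_j}$ states.

Apply Lemma 2 to each of these $O(\log^mk)$ factors. For every nonzero table entry, record its position, the value of $f_S$ there, and the entry itself rounded to a sufficiently high fixed power of $1/k$. Record $w$ to the same accuracy. This takes

$$O\bigl(\log^mk\cdot(k^q/\Lambda)\log k+k^{q-1}\log k\bigr)=O(k^q)$$

bits, and determines a function $T'$ with $\sum_x|T-T'|\le k^{-c}$.

Let $T_+,T'_+$ denote positive parts. The Euclidean distance from $\sqrt{P_{\boldsymbol C}}$ to $\sqrt{T_+}$ is at most $\|P_{\boldsymbol C}-T\|_*$. The distance from $\sqrt{T_+}$ to $\sqrt{T'_+}$ is at most $k^{-c/2}$. By (6), the vectors $\sqrt{T'_+}$ are the centres of the required cover. □

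### B.3 Proof of Proposition 2

Let $J=\lceil\log k\rceil$ and $K=\lfloor k/J\rfloor$. Identify a subset $\Sigma\subseteq[k]$ with the pairs $(\sigma,y)\in\mathbb Z_J\times\mathbb Z_K$. Define

$$\varphi_i(\sigma)=\cos\Bigl(\frac{2\pi i\sigma}J-\frac\pi4\Bigr),\qquad\chi(a,b)=\cos\Bigl(\frac{2\pi ab}K-\frac\pi4\Bigr).$$

The functions $\varphi_1,\dots,\varphi_{J-1}$ are orthogonal, with mean zero and mean square $\frac12$. The $K\times K$ matrix $\chi/K$ is $(2K)^{-1/2}$ times an orthogonal matrix.

We index $h$ as $h_\gamma(y)$, with $\gamma\in[J-1]^{Pa(\boldsymbol C)}$ and $y\in\mathbb Z_K^{Pa(\boldsymbol C)}$. Thus $D_{\boldsymbol C}=((J-1)K)^q$, which has the stated size. We first build mechanisms with outputs in $\Sigma$. A parent value outside $\Sigma$ is read as having $y=0$ and all $\varphi_i$ equal to $0$.

**Ordering the routes.** Among routings with $c$ colliders, choose one with the fewest steps, and let $V$ be its root. Call $S$ a *relay* on a route if it is the tail of a directed step that is not the route's first step. Write $W\prec S$ if $S$ is a relay on the route from $W$.

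This relation has no cycle. Given a cycle of distinct vertices, we could replace the route from each by its suffix starting at the next vertex of the cycle. That would give a routing with fewer steps and no more colliders. Fix a total order extending $\prec$.

**The coordinates $y$.** Give each $S\in\boldsymbol C$ an independent uniform $r_S\in\mathbb Z_K$. If its route begins with a bidirected step, share $r_S$ across that edge. Give every later bidirected step its own shared uniform $a\in\mathbb Z_K$. Each step carries a *message*, known at both of its ends:

- a directed step out of $W$ carries $y_W$;
- a bidirected first step out of $W$ carries $r_W$;
- a later bidirected step carries its symbol $a$.

A route of length zero has final message $r_V$. A relay $S$ outputs $y_S=r_S+b$, where $b$ is the message on the preceding step. Every other $S\in\boldsymbol C$ outputs $y_S=r_S$. These mechanisms respect $\mathcal G$.

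Fix $\boldsymbol B\subseteq\boldsymbol C$ and intervene on all other variables. Condition on the symbols $a$ and on $r_{\boldsymbol C\setminus\boldsymbol B}$. Then $y_{\boldsymbol B}$ determines $r_{\boldsymbol B}$ recursively along $\prec$, because the message added by a relay $S$ is a parent's coordinate $y$, a symbol $a$, or $r_W$ with $W\prec S$. So $r_{\boldsymbol B}\mapsto y_{\boldsymbol B}$ is a bijection. Consequently $y_{\boldsymbol B}$ is uniform and independent of the symbols $a$.

**The coordinates $\sigma$.** Take signs $s_S$ as in (4) on a spanning tree of $\boldsymbol C$. Put an independent uniform guess of $\gamma$ on each tree edge, and one more at $V$.

Set $\mu_S=0$ unless all guesses seen by $S$ have a common value $\gamma$. In that case, let $\mu_S$ be the product of:

- $\varphi_{\gamma_S}(\sigma_S)$;
- $\varphi_{\gamma_Z}(\sigma_Z)$, for each $Z\in\boldsymbol Z$ whose route begins $Z\to S$;
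- $\chi(a,b)$, for each collider at $S$ with incoming message $b$ and outgoing message $a$;
- if $S=V$, the value of $h_\gamma$ at the tuple of final messages of all routes.

For $\|h\|_\infty\le1$ we have $|\mu_S|\le1$, and $\mu_S$ sums to zero over $\sigma_S$. So $S$ can output $\sigma_S$ with probability $(1+s_S\mu_S)/J$.

Expand the product of these probabilities and apply (4). For $\boldsymbol B\subsetneq\boldsymbol C$, the factor $Q[\boldsymbol B]$ is uniform on $\Sigma^{\boldsymbol B}$. For the whole component, on $\Sigma^{\boldsymbol C}$,

$$Q[\boldsymbol C]=(JK)^{-|\boldsymbol C|}(1+g_h),\qquad g_h=\mathbb E\Bigl[\prod_{S\in\boldsymbol C}\mu_S\Bigm|y\Bigr].$$

Thus $g_h$ is linear in $h$, and $\|g_h\|_\infty\le\|h\|_\infty$.

**Computing $g_h$.** Given $y$ and the symbols $a$, the messages can be computed with one register for each $W\in Pa(\boldsymbol C)$, initially holding $y_W$. Process the routes in the chosen order. The first step of a route changes nothing. On the route from $W$:

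- a later directed step out of $S$ changes registers $(W,S)$ from $(b,y_S)$ to $(y_S,\,y_S-b)=(y_S,r_S)$;
- a later bidirected step changes register $W$ from $b$ to $a$, and contributes the factor $\chi(a,b)$.

In the first case, register $S$ does still hold $y_S$, since $S$ is a tail only once and $W\prec S$. At the end, the registers hold the final messages.

Regard each step as a linear operator on functions of the registers. A directed step is a permutation. A bidirected step, averaged over $a$, applies $\chi/K$ in one coordinate. Their composition is therefore $(2K)^{-c/2}\mathsf O$, for an orthogonal operator $\mathsf O$. All $|\boldsymbol C|$ guesses must agree for $\prod_S\mu_S$ to be nonzero, so

$$g_h(\sigma,y)=(J-1)^{-q|\boldsymbol C|}(2K)^{-c/2}\sum_\gamma(\mathsf Oh_\gamma)(y)\prod_{W\in Pa(\boldsymbol C)}\varphi_{\gamma_W}(\sigma_W).\tag{7}$$

Extend $g_h$ by zero outside $\Sigma^{Pa(\boldsymbol C)}$. Property 1 follows from (7) and orthogonality.

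Finally, mix these mechanisms, with $t=JK/k$, with mechanisms that are uniform on $[k]\setminus\Sigma$. No mixing is needed if $JK=k$. Eq. (3) gives property 2. □

### B.4 Proof of Theorem 1

**Upper bound.** We use a mixture over a net, as in [21]. For each $\boldsymbol C$, put

$$n'=\max(n,k^{q_{\boldsymbol C}+c_{\boldsymbol C}}),\qquad\varepsilon^2=\frac{k^{q_{\boldsymbol C}}}{n'\log k}.$$

Let $\rho\ge k^{-c_{\boldsymbol C}/2}\ge\varepsilon$ be the radius in Prop. 1. Cover each of its balls by $(3\rho/\varepsilon)^{k^{q_{\boldsymbol C}}}$ balls of radius $\varepsilon$. From each small ball containing the square root of a distribution, select one such distribution. Mix it with the uniform distribution, giving the latter weight $1/n'$. This produces a set $\mathcal N_{\boldsymbol C}$ with

$$\log|\mathcal N_{\boldsymbol C}|\le\frac{k^{q_{\boldsymbol C}}}2\log_+\frac n{k^{q_{\boldsymbol C}+c_{\boldsymbol C}}}+O(k^{q_{\boldsymbol C}}\log\log k).$$

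By convexity of $H^2$ and (F6), every $P\in\mathcal M(\mathcal G)$ has some $\hat P_{\boldsymbol C}\in\mathcal N_{\boldsymbol C}$ with

$$\mathrm{KL}(P_{\boldsymbol C}\,\|\,\hat P_{\boldsymbol C})\le\bigl(2+\log(n'k^{q_{\boldsymbol C}})\bigr)\bigl(4\varepsilon^2+2/n'\bigr)=O(k^{q_{\boldsymbol C}}/n).$$

Define the distribution $\hat P=\prod_{\boldsymbol C}\prod_{S\in\boldsymbol C}\hat P_{\boldsymbol C}(x_S\mid x_{\boldsymbol T_S})$. By (F1) and the chain rule,

$$\mathrm{KL}(P\,\|\,\hat P)\le\sum_{\boldsymbol C}|\boldsymbol C|\,\mathrm{KL}(P_{\boldsymbol C}\,\|\,\hat P_{\boldsymbol C})=O(k^q/n).$$

The uniform mixture of the sampling distributions of all such $\hat P$ thus has redundancy at most $\sum_{\boldsymbol C}\log|\mathcal N_{\boldsymbol C}|+O(k^q)$. Now apply (F4).

The independences in (F1) are polynomial equations, so they also hold on $\overline{\mathcal M}(\mathcal G)$. The same argument applies there with $c_{\boldsymbol C}=0$, starting from a single ball of radius one.

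**Lower bound.** Let $\eta=1/(4p^2)$. Draw each $h_{\boldsymbol C}$ independently and uniformly from $[-\eta,\eta]^{D_{\boldsymbol C}}$, and let $g_{\boldsymbol C}$ be its image in Prop. 2. Then

$$P_h=k^{-p}\prod_{\boldsymbol C}(1+g_{\boldsymbol C})\in\mathcal M(\mathcal G).\tag{8}$$

The sets $Pa(\boldsymbol C)$ are distinct, since the last vertex of $Pa(\boldsymbol C)$ lies in $\boldsymbol C$. By property 1, the perturbations of different components are therefore orthogonal.

Telescoping gives $k^p(P_h-P_{h'})=\sum_{\boldsymbol C}(g_{\boldsymbol C}-g'_{\boldsymbol C})\beta_{\boldsymbol C}$ with $\|\beta_{\boldsymbol C}-1\|_\infty\le2p\eta$. Hence

$$\|k^p(P_h-P_{h'})\|^2\ge\frac14\sum_{\boldsymbol C}\|g_{\boldsymbol C}-g'_{\boldsymbol C}\|^2.$$

Since $k^pP_h\le2$ for all $h$, it follows that

$$H^2(P_h,P_{h'})\ge\frac1{32}\sum_{\boldsymbol C}\kappa_{\boldsymbol C}^2\|h_{\boldsymbol C}-h'_{\boldsymbol C}\|^2.$$

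Insert this bound in (F5). The inner integral factors over the coordinates of $h'$. A coordinate of $h'_{\boldsymbol C}$ contributes at most $1$, and also at most the Gaussian integral $(2\eta)^{-1}\sqrt{64\pi D_{\boldsymbol C}/(n\kappa_{\boldsymbol C}^2)}$. Thus

$$R_n(\mathcal M(\mathcal G))\ge\sum_{\boldsymbol C}\frac{D_{\boldsymbol C}}2\log_+\frac{\eta^2n\kappa_{\boldsymbol C}^2}{16\pi D_{\boldsymbol C}}.$$

The estimates for $D_{\boldsymbol C}$ and $\kappa_{\boldsymbol C}$, together with $\log n=O(\log k)$, give the lower bound in (2).

For $\overline{\mathcal M}(\mathcal G)$, note that a polynomial vanishing on $\mathcal M(\mathcal G)$ vanishes at $P_h$ for all small $h$, and hence for all $h$. So (8) lies in $\overline{\mathcal M}(\mathcal G)$ whenever it is nonnegative. We may therefore replace (7) by the map

$$h\mapsto(J-1)^{-q_{\boldsymbol C}}\sum_\gamma h_\gamma(y)\prod_W\varphi_{\gamma_W}(\sigma_W).$$

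It has the same image, and it satisfies property 1 with $\kappa_{\boldsymbol C}\ge(\log k)^{-O(1)}$. Repeating the argument gives the lower bound with $c_{\boldsymbol C}=0$. □

### B.5 Proof of Corollary 1

Let $N=k^p$. For cell counts $n_x$, the marginal likelihood under Jeffreys' prior is

$$\frac{\Gamma(N/2)\prod_x\Gamma(n_x+\frac12)}{\Gamma(\frac12)^N\,\Gamma(n+N/2)}.$$

By Stirling's formula, for $n\ge N$ its logarithm falls below the maximized log-likelihood by $\frac N2\log(n/N)+O(N+\log n)$, uniformly in the counts.

The maximized log-likelihood exceeds $\log P(\bar{\boldsymbol v})$ by $n$ times the divergence of the empirical distribution from $P$. Bounding this divergence by $\chi^2$ shows that the expected excess lies in $[0,N]$. So the unconstrained model has redundancy $\frac N2\log(n/N)+O(N)$ at every $P$. Subtract the penalties in Thm. 1, where components with $q_{\boldsymbol C}<p$ contribute $O(k^{p-1}\log k)$. □

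### B.6 Proof of Theorem 2

By (F3) with $\boldsymbol B=\boldsymbol V$, some component $\boldsymbol C$ has $Pa(\boldsymbol C)=\boldsymbol V$. Let $d=k^p-1$.

**Upper bound on the volume.** Let $\rho$ be the radius in Prop. 1. Two distributions whose square roots lie in one ball are at $\ell_1$ distance at most $4\rho$. In the first $d$ coordinates, an $\ell_1$ ball of that radius has volume $(8\rho)^d/d!$, while the simplex has volume $1/d!$. Hence $\operatorname{vol}(\mathcal G)\le e^{O(d)}\rho^d$, as required.

**Filling the remaining directions.** The cube of Prop. 2 misses $O(d/\log k)$ directions. We supply them by a quantitative version of Evans' perturbations of the uniform distribution [8].

Choose an orthonormal basis of functions on $[k]$ that contains the constant $1$. Let $\psi_1,\dots,\psi_d$ be the nonconstant products of basis functions over $\boldsymbol V$, and let $\boldsymbol B_i$ be the set of variables on which $\psi_i$ depends. Choose a connected $\boldsymbol A_i$ for $\boldsymbol B_i$ as in (F3). We can write

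$$\psi_i=\prod_{S\in\boldsymbol A_i}\nu_{i,S}(x_S,x_{pa(S)}),$$

where each $\nu_{i,S}$ sums to zero over $x_S$ and is bounded by $k^{O(1)}$. To do so, assign the factors of $\psi_i$ as follows.

- A vertex of $\boldsymbol A_i\setminus pa(\boldsymbol A_i)$ keeps its own factor, which has mean zero.
- Any other vertex of $\boldsymbol A_i$ takes the function $(1,\dots,1,1-k)$. Its factor of $\psi_i$, divided by this function, goes to a child in $\boldsymbol A_i$.
- The factor of a vertex of $pa(\boldsymbol A_i)\setminus\boldsymbol A_i$ goes to a child in $\boldsymbol A_i$.

Let $e=\sum_ie_i\psi_i$ satisfy $\|e\|\le k^{-b}$, for a large constant $b$. Rescale the $\nu_{i,S}$ so that each is bounded by $1/d$ and their product is $2^{|\boldsymbol A_i|}e_i\psi_i$. For each $i$, take independent signs $s_{i,S}$ on $\boldsymbol A_i$. Let $S$ output $x_S$ with probability

$$\frac1k\Bigl(1+\sum_{i:\,S\in\boldsymbol A_i}s_{i,S}\,\nu_{i,S}\Bigr).$$

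Mix this SCM, with $t=\frac12$, with the SCM that follows Prop. 2 on $\boldsymbol C$ and is uniform elsewhere. By (3) and (4), the resulting $P\in\mathcal M(\mathcal G)$ satisfies

$$k^pP=\Phi_{\boldsymbol V}(e)+g\,\Phi_{\boldsymbol V\setminus\boldsymbol C}(e),\qquad g=2^{-|\boldsymbol C|}g_h.\tag{9}$$

Here $\Phi_{\boldsymbol B}(e)=\sum_I\prod_{i\in I}e_i\psi_i$, where $I$ ranges over index sets, including the empty one, whose sets $\boldsymbol A_i$ are pairwise disjoint subsets of $\boldsymbol B$.

**Lower bound on the volume.** Restrict to $\|h\|_\infty\le\frac14$, and to $e$ orthogonal to the image of $h\mapsto g_h$. The sums $g+e$ then fill a convex body $\mathcal B$ in the $d$-dimensional space of mean-zero functions.

Each $\Phi_{\boldsymbol B}$ is a polynomial in $e$ of degree at most $p$, with $k^{O(1)}$ coefficients bounded by $k^{O(1)}$. Its constant term is $1$. Its linear part is an orthogonal projection, and is the identity for $\boldsymbol B=\boldsymbol V$. For large $b$, the derivative of (9) with respect to $g+e$ is therefore within $\|g\|_\infty+o(1)\le\frac12$ of the identity throughout $\mathcal B$. So (9) shrinks distances by at most a factor $2$, and volume by at most a factor $2^d$.

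In the norm $\|\cdot\|$, the simplex of densities $k^pP$ has volume $d^{-d/2}e^{O(d)}$. The body $\mathcal B$ has volume at least

$$d^{-d/2}(\kappa_{\boldsymbol C}/2)^{D_{\boldsymbol C}}\,k^{-b(d-D_{\boldsymbol C})}.$$

Since $(d-D_{\boldsymbol C})\log k=O(d)$, we obtain $\log\operatorname{vol}(\mathcal G)\ge-\frac12c(\mathcal G)k^p\log k-O(k^p\log\log k)$. □

### B.7 Proofs of Propositions 3 and 4

*Proof of Prop. 3.* The first claim is Lemma 1(a). For the second, (F4) shows that $R_n$ is monotone under inclusion. Apply Thm. 1 with $n=k^\alpha$ and an integer $\alpha>p+\max_ic(\mathcal G_i)$. □

*Proof of Prop. 4.* Draw $P$ uniformly from the simplex. Each of the $k^3$ numbers $P(x,y\mid z)$ has distribution $\mathrm{Beta}(1,k^2-1)$. By a union bound, with probability $1-O(1/k)$ they all lie in $[k^{-6},\,5k^{-2}\log k]$. We show that the IV graph then generates $P$, for large $k$.

Let $f:[k]\to[k]$ be a uniformly random function. It suffices to couple $f$, for each $z$, with $(X,Y)\sim P(\cdot\mid z)$ so that $Y=f(X)$. The confounder can then carry $f$, with $X$ drawn from the coupling given $(f,z)$.

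By the weighted form of Hall's theorem, which is also used for IV models in [19], such a coupling exists if every $E\subseteq[k]^2$ satisfies

$$P(E\mid z)\le\Pr(\text{the graph of }f\text{ meets }E).$$

This is clear for $E=[k]^2$. For other sets, the right side is at least $1-e^{-|E|/k}$.

- If $|E|\ge6k\log k$, it is at least $1-k^{-6}\ge P(E\mid z)$.
- If $|E|<6k\log k$, it is at least $|E|/(k(1+6\log k))$. For large $k$, this is at least $5|E|k^{-2}\log k\ge P(E\mid z)$.

The bound on the Bayes factor follows from the remark after Thm. 2. □
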